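\documentclass[11pt,reqno]{amsproc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Below the square-root law]{Below the square-root law: voting weights for interactions of order $k$ and bounded strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If the states of a union vote independently, the least-squares weight of a state in the council is the expected margin of its popular vote. In the models studied by Kirsch this weight is at least of order $\sqrt N$ for a population $N$. We ask how small it can be for arbitrary interactions between the voters, under two restrictions: the energy is a polynomial of degree at most $k$ in the votes, and the local field acting on a voter never exceeds $J$. For even $2\le k\le N$ and even $N$ we determine the smallest weight up to absolute constants. For fixed $J>0$ it has order $\sqrt{N/k}$. For fixed $k$ and $J$ the weight is at least $\sqrt{2/\pi}\,\sigma\sqrt N-O(1)$, where $\sigma^2=(1-t^2)/(1+(k-1)t)$ and $t=\tanh J$. This constant is optimal for $k=2$, and within a factor $\min\{\cosh J,\sqrt3\}$ of optimal for every even $k$. Under the same two restrictions we bound the covariance matrix of the votes from below, and the average voting power and the probability of a tie from above.
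\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A union of states which decides by weighted voting in a council has to convert populations into weights. The best known recipe goes back to Penrose \cite{Penrose} (see also \cite{FM}). It assigns to a state with $N$ voters an influence proportional to $\sqrt N$, and it presupposes that the citizens vote independently.

Kirsch \cite{Kirsch} removed this assumption inside the states. He showed that, as long as different states are independent, the council is closest to a referendum in mean square if each state is weighted by the expected margin of its own popular vote. He then computed this margin for voters who share a common belief and for voters who like to agree with each other. The weights he found range from $\sqrt N$ to $N$. Later papers treat further families of measures, including coupled states and the Ising ferromagnet on a lattice \cite{KL,KT1,KT2,Grimmett}.

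In both of Kirsch's models the voters are positively correlated, and the square root marks the lower end of the range. But he also points out that every spin system with an even energy is a voting model. Such a system may contain rivals, contrarians, and groups whose members react to each other jointly. This leads to the question of the present note: how far below the square root can the fair weight fall?

With no restriction it can be zero, since the voters may form couples who always disagree. We therefore assume that the pressure which the others exert on a voter is bounded by a number $J$. Even then the weight can stay bounded as $N$ grows. The quantity that matters turns out to be the \emph{order} $k$ of the interaction, the largest number of voters in one term of the energy. We assume nothing about signs, about a neighborhood structure, or about the absence of phase transitions.

For fixed $J$ we find that the smallest weight has order $\sqrt{N/k}$. Thus, under bounded pressure, the square-root law is a lower bound for all interactions of bounded order. A weight $N^\alpha$ with $0\le\alpha<\frac12$ needs interactions of order $N^{1-2\alpha}$, and this order suffices. We also find the dependence on $J$ up to absolute constants. For pair interactions we obtain the exact asymptotics of the smallest weight,
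\[
\sqrt{2/\pi}\;\sqrt{(1-\tanh J)\,N}\,.
\]
The other half of Penrose's argument, which says that a citizen is decisive with probability of order $1/\sqrt N$, persists as an upper bound of order $\sqrt{k/N}$ for the average citizen.

Lower bounds on fluctuations have a long history for \emph{pair} interactions. Ginibre \cite{Ginibre} proved one for the particle number of a classical gas. For Ising models with bounded local fields, Dagan, Daskalakis, Dikkala and Kandiros \cite{DDDK} bound the variance of linear functions from below, and Chang \cite{Chang} proves a Littlewood--Offord inequality. So for $k=2$ the order $\sqrt N$ is known, and our contribution is the optimal constant. For general $k$ we know of no earlier bound which has the correct dependence on $k$ and assumes only bounded local fields. A ratio $N/k$ also occurs in the theory of spin squeezing \cite{SM}, under the different hypothesis that the state is a mixture of products over blocks of size $k$.

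Our proofs use the Cram\'er--Rao method. One has to control the total effect of all other voters on the field felt by a given voter. At a single configuration, Markov's inequality for polynomials bounds this effect by a multiple of $k^2$, which would lead only to $\sqrt N/k$. We gain a factor $k$ by treating the effect as an operator. The operator bound is a variant of one due to Aaronson, Ben-David, Kothari, Rao and Tal \cite{ABKRT}, which grew out of Huang's proof of the sensitivity conjecture \cite{Huang}. The constant $\sqrt{2/\pi}$ comes from an argument in the style of Stein's method \cite{Stein}.

The lower bounds are stated in Section \ref{sec:lower}. Sections \ref{sec:comm} and \ref{sec:mf} describe two societies with small weights, and Section \ref{sec:min} compares them with the lower bounds. The proofs are collected in the appendices (Sections \ref{app:cube} to \ref{app:ex}).

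\section{The general model}\label{sec:model}

We look at one state with $N$ voters. Voter $j$ casts a vote $X_j\in\{-1,1\}$, and we put $S=\sum_{j=1}^N X_j$. As in \cite{Kirsch}, a probability measure $\P$ on $\{-1,1\}^N$ is a \emph{voting measure} if $\P(x)=\P(-x)$. For independent states, with ties inside a state settled by a fair coin, the fair weight is
\begin{equation}
w=\E\,|S|
\end{equation}
up to a factor common to all states \cite[Theorem 2.1]{Kirsch}.

Any strictly positive $\P$ has the form
\begin{equation}\label{eq:gibbs}
\P(x)=\mathcal Z^{-1}e^{-\e(x)},\qquad \e(x)=-\sum_{I\subset\{1,\dots,N\}}J_I\prod_{i\in I}x_i .
\end{equation}
The \emph{order} of the interaction is the degree of the multilinear polynomial $\e$. For a voting measure $\e$ is even, so the order is even.

Let $x^j$ be $x$ with the $j$th vote reversed, and set
\[
D_jF(x)=\tfrac12\,x_j\big(F(x)-F(x^j)\big).
\]
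This is the partial derivative of the multilinear polynomial $F$, and it does not depend on $x_j$. The \emph{local field} of voter $j$ is $h_j=-D_j\e$. It describes how this voter responds to the others:
\begin{equation}\label{eq:cond}
\P\big(X_j=b\mid X_i,\ i\ne j\big)=\frac{e^{bh_j}}{2\cosh h_j},\qquad b=\pm1 .
\end{equation}

For an integer $k\ge1$ and for $J>0$ we denote by $\M(N,k,J)$ the set of measures (\ref{eq:gibbs}) such that
\begin{equation}\label{eq:class}
\deg\e\le k\qquad\text{and}\qquad |h_j(x)|\le J\quad\text{for all $j$ and $x$.}
\end{equation}
With $t=\tanh J$, the second condition says that each voter gives either answer with probability at least $(1-t)/2$, whatever the others do. For a voting measure of order two it reads $\sum_{i\ne j}|J_{\{i,j\}}|\le J$. For higher orders it is much weaker than a bound on $\sum_{I\ni j}|J_I|$, because it allows cancellation between the terms.

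Our results are expressed through the number $\sigma=\sigma(k,J)>0$ given by
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{1-t^2}{1+(k-1)t},\qquad\text{that is,}\qquad
\frac1{\sigma^{2}}=\cosh^2J+(k-1)\sinh J\cosh J .
\end{equation}
We will use the evident estimates
\begin{equation}\label{eq:sigmabounds}
\sigma^{-2}\le k\cosh^2J,\qquad \sigma^{-2}\le\big(1+(k-1)J\big)\cosh^2J .
\end{equation}

\section{Lower bounds}\label{sec:lower}

The results of this section do not need the symmetry of $\P$. The first one concerns the weight.

\begin{theorem}\label{th:weight}
Let $\P\in\M(N,k,J)$ and $w=\E|S|$.
\begin{enumerate}
\item For all values of the parameters,
\begin{equation}\label{eq:w1}
w\,(w+1)\ \ge\ \frac{\sigma^2N}{27}.
\end{equation}
\item There is a constant $C(k,J)$, independent of $N$ and $\P$, such that
\begin{equation}\label{eq:w2}
w\ \ge\ \sqrt{\frac2\pi}\;\sigma\sqrt N-C(k,J).
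\end{equation}
\end{enumerate}
\end{theorem}

The main term in (\ref{eq:w2}) is the mean absolute value of a centered normal variable with variance $\sigma^2N$, although $S$ need not be asymptotically normal. For the variance there is no error term, and the votes may be counted with arbitrary coefficients.

\begin{theorem}\label{th:cov}
Let $\P\in\M(N,k,J)$. For all real $c_1,\dots,c_N$,
\begin{equation}\label{eq:cov}
\Var\Big(\sum_{j=1}^Nc_jX_j\Big)\ \ge\ \frac{1-t^2}{1+(k-1)t}\ \sum_{j=1}^Nc_j^2 .
\end{equation}
\end{theorem}

For $k=2$ this says that the covariance matrix of an Ising model with local fields bounded by $J$ has no eigenvalue below $1-\tanh J$. We will see in Section \ref{sec:comm} that this value is attained.

Next we turn to voting power. A \emph{voting rule} is a function $F:\{-1,1\}^N\to\{-1,1\}$ which is nondecreasing in each vote. The \emph{power} of voter $j$ is the probability $B_j=\P\big(F(X)\ne F(X^j)\big)$ of being decisive (cf.\ \cite{LV}). For independent unbiased voters this is the Banzhaf power.

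\begin{theorem}\label{th:power}
Let $\P\in\M(N,k,J)$.
\begin{enumerate}
\item For every voting rule,
\[
\frac1N\sum_{j=1}^NB_j\ \le\ \frac{2}{\sigma\sqrt N}.
\]
\item If $\mathcal C\subset\{-1,1\}^N$ is an antichain for the coordinatewise order, then
\[
\P(\mathcal C)\ \le\ \frac4{\sigma\sqrt N}.
\]
The same bound holds for $\P\big(\sum_jc_jX_j=r\big)$, for any real $r$ and any nonzero real $c_1,\dots,c_N$.
\end{enumerate}
\end{theorem}

\begin{remarks}\
\begin{enumerate}
\item For independent unbiased voters, the second part of Theorem \ref{th:power} is, up to the constant, Sperner's theorem together with Erd\H os's bound in the Littlewood--Offord problem \cite{Erdos}.
\item All three theorems pass to mixtures of measures in $\M(N,k,J)$, because expectations are linear in $\P$ and the variance is concave. So the voters may also share a common belief in the sense of \cite{Kirsch}, that is, a random external field, provided this field is counted in (\ref{eq:class}).
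\end{enumerate}
\end{remarks}

\section{The `balanced committees' model}\label{sec:comm}

Our first example is a society divided into groups, each of which dislikes lopsided outcomes. Let $N$ and $k$ be even. We split the voters into $n$ committees of even sizes at most $k$, write $S_1,\dots,S_n$ for the sums of their votes, and set
\begin{equation}\label{eq:comm}
\e=J\sum_{l=1}^n|S_l| .
\end{equation}
Each term depends on at most $k$ votes, and reversing one vote changes $\e$ by at most $2J$. Hence (\ref{eq:comm}) defines a voting measure in $\M(N,k,J)$. The committees are independent.

\begin{theorem}\label{th:comm}
In the model (\ref{eq:comm}) we have $\E S^2\le 2n/\sinh^2J$. If all committees have two members, then $\E S^2=(1-\tanh J)N$.
\end{theorem}

So a society of quarrelling couples gives equality in (\ref{eq:cov}) for $k=2$. At the other extreme, a single committee of size $N$ has weight at most $\sqrt2/\sinh J$, however large $N$ is. A restriction on the order is therefore indispensable.

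\section{The contrarian mean field model}\label{sec:mf}

Under weak pressure it is more effective to let every voter react to the whole state. Let $k$ be even, and let $p$ be an odd real polynomial of degree at most $k-1$ with $|p|\le1$ on $[-1,1]$. We set
\begin{equation}\label{eq:mf}
\e=JN\int_0^{S/N}p(u)\,du .
\end{equation}
This is an even polynomial of degree at most $k$, and it changes by at most $2J$ when $S$ changes by $2$. Again we obtain a voting measure in $\M(N,k,J)$.

For $p(u)=u$ this is the mean field model of \cite{Kirsch} with the sign of the coupling reversed. For larger $k$ the voters can turn against a majority while it is still very small. The steepest admissible reaction at $0$ is that of a Chebyshev polynomial.

\begin{theorem}\label{th:mf}
Let $k\ge2$ be even.
\begin{enumerate}
\item For $p(u)=\sin\big((k-1)\arcsin u\big)$ and fixed $k$ and $J>0$,
\begin{equation}\label{eq:cheb}
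w\ \sim\ \sqrt{\frac2\pi}\ \sqrt{\frac{N}{1+(k-1)J}}\qquad\text{as }N\to\infty .
\end{equation}
\item There is an admissible $p$ such that, for all $N$ and all $0<J\le1$,
\[
w\ \le\ C\big(\sigma\sqrt N+\min\{\sqrt N,1/J\}\big)
\]
with an absolute constant $C$.
\end{enumerate}
\end{theorem}

Here $\sim$ means that the quotient of the two sides tends to $1$. For $k=2$, formula (\ref{eq:cheb}) is the weak coupling formula of \cite[Theorem 5.1]{Kirsch} with $-J$ in place of $J$.

\section{The smallest possible weight}\label{sec:min}

Let $W(N,k,J)$ be the infimum of $\E|S|$ over all voting measures in $\M(N,k,J)$. We first keep $k$ and $J$ fixed.

\begin{theorem}\label{th:const}
For every $J>0$,
\[
W(N,2,J)\ \sim\ \sqrt{\frac2\pi}\ \sqrt{(1-\tanh J)\,N}\qquad\text{as }N\to\infty .
\]
For every even $k\ge2$ and every $J>0$, all limit points of
\[
\frac{W(N,k,J)}{\sqrt{2/\pi}\;\sigma\sqrt N}\qquad\text{as }N\to\infty
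\]
lie between $1$ and $\min\{\cosh J,\sqrt2\coth J\}$. This minimum is at most $\sqrt3$.
\end{theorem}

In particular, as $J\to0$ the constant in (\ref{eq:w2}) is optimal up to a factor $1+O(J^2)$, uniformly in even $k$.

In the next theorem all three parameters vary freely. The symbol $\asymp$ means that the quotient of the two sides lies between two positive absolute constants.

\begin{theorem}\label{th:order}
Let $k$ and $N$ be even with $2\le k\le N$. Then
\[
W(N,k,J)\ \asymp\
\begin{cases}
\sigma\sqrt N+\min\{\sqrt N,\,1/J\}&\text{if }0<J\le1,\\[1mm]
\min\{\sigma\sqrt N,\ \sigma^2N\}&\text{if }J\ge1 .
\end{cases}
\]
In particular, $W(N,k,J)\big/\sqrt{N/k}$ lies between two positive constants which depend only on $J$.
\end{theorem}

For fixed $J$ it follows that Theorem \ref{th:power} has the right order, too. Indeed, for any measure $\P(|S|\le2w)\ge\frac12$, so some value $s$ has $\P(S=s)\ge1/(4w+2)$. Consider the rule `accept if $S\ge s$' when $s\ge0$, and the rule `accept if $S>s$' when $s<0$. On the event $S=s$ at least half of the voters are decisive, so the average power is at least $1/(8w+4)$. For a measure with $w$ of order $\sqrt{N/k}$, both lower bounds have order $\sqrt{k/N}$.

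\section{Conclusions}

Kirsch \cite{Kirsch} recommends square-root weights for constitutions, which must outlast any particular pattern of correlations. Our results give this choice a one-sided guarantee. If the states are independent and the citizens interact in groups of bounded size under bounded pressure, then $\sqrt N$ exceeds the fair weight of a state by at most a bounded factor. This remains true if the groups overlap, if the interactions are hostile, and if the society undergoes a phase transition. Under bounded pressure, a smaller exponent requires interactions whose order grows like a power of the population.

We have not determined the exact asymptotic constant for $k\ge4$. Theorem \ref{th:const} confines it to a range of ratio at most $\sqrt3$.

\section{Appendix 1: Polynomials on the cube}\label{app:cube}

We use two classical facts. First, let $\varphi(z)=\sum_l\alpha_le^{\ii\omega_lz}$ be a finite sum with real frequencies $|\omega_l|\le\tau$, and suppose $|\varphi|\le M$ on $\R$. Then
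\begin{equation}\label{eq:bern}
|\varphi'(0)|\le\tau M,\qquad |\varphi(z)|\le Me^{\tau|\operatorname{Im}z|}\quad(z\in\mathbb C).
\end{equation}
These are Bernstein's inequality and the Phragm\'en--Lindel\"of bound for functions of exponential type \cite[Chapters 11 and 6]{Boas}. Second, a polynomial of degree at most $d$ which is bounded by $M$ on $[-1,1]$ has derivative bounded by $d^2M$ there. This is A.~A.~Markov's inequality.

Functions on the cube act as multiplication operators. Norms and scalar products refer to counting measure. Part (1) of the next lemma is the variant of the bound in \cite{ABKRT} mentioned in the introduction, and part (3) is well known (cf.\ \cite{FHKL}).

\begin{lemma}\label{lem:cube}
Let $f:\{-1,1\}^n\to[-J,J]$ have degree at most $d$, and let $c_1,\dots,c_n\in[-1,1]$. Define
\[
(Yv)(y)=\sum_{i=1}^nc_i\,D_if(y)\,v(y^i).
\]
\begin{enumerate}
\item $\|Y\|\le dJ$.
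\item If $\Theta$ is a real function with $|\Theta(y)-\Theta(y^i)|\le\tau$ for all $y$ and $i$, then $\|e^{\Theta}Ye^{-\Theta}\|\le e^\tau dJ$.
\item $\sum_i|D_if(y)|\le2d^2J$ for every $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $(L_iv)(y)=y_iv(y^i)$ and $L=\sum_ic_iL_i$. Then $fL-Lf=2Y$. The $L_i$ are skew-symmetric, commute with each other, and satisfy $L_i^2=-1$. Moreover $L_i$ anticommutes with $y_i$ and commutes with $y_l$ for $l\ne i$. Consequently
\[
e^{-zL}\,y_i\,e^{zL}=y_i\,e^{2zc_iL_i}=y_i\big(\cos(2c_iz)+\sin(2c_iz)L_i\big).
\]
Every monomial of $f$ is a product of at most $d$ coordinates. Hence for unit vectors $u,v$ the function
\[
\varphi(z)=\langle u,e^{-zL}fe^{zL}v\rangle
\]
is a finite exponential sum with frequencies in $[-2d,2d]$. For real $z$ the matrix $e^{zL}$ is orthogonal, so $|\varphi(z)|\le J$. By (\ref{eq:bern}),
\[
2|\langle u,Yv\rangle|=|\varphi'(0)|\le2dJ .
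\]

(2) Since $Y$ connects only neighboring points of the cube, the function $\varphi(z)=\langle u,e^{\ii z\Theta}Ye^{-\ii z\Theta}v\rangle$ has frequencies in $[-\tau,\tau]$. By (1) it is bounded by $dJ$ on $\R$. Apply (\ref{eq:bern}) at $z=-\ii$.

(3) Fix $y$ and a set $I$ of indices. Replace $y_i$ by $zy_i$ for all $i\in I$ in the multilinear polynomial $f$. The result is a polynomial in $z$ of degree at most $d$ which is bounded by $J$ on $[-1,1]$. Its derivative at $z=1$ is $\sum_{i\in I}y_iD_if(y)$. Apply Markov's inequality to $I=\{i:y_iD_if(y)>0\}$ and to its complement.
\end{proof}

\section{Appendix 2: Proofs for Section \ref{sec:lower}}\label{app:lower}

Throughout this section $\P\in\M(N,k,J)$. We define
\[
a_j=\frac1{\cosh h_j},\qquad g_j=x_je^{-x_jh_j},\qquad
\gamma_j=g_j\cosh h_j=\frac{x_j}2\big(1+e^{-2x_jh_j}\big).
\]
The functions $g_j$ are familiar from interaction screening \cite{VMLC}. Conditioning on all votes but the $j$th and using (\ref{eq:cond}), we obtain for every function $F$
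\begin{equation}\label{eq:ibp}
\E(g_jF)=\E(a_jD_jF),\qquad \E(\gamma_jF)=\E(D_jF).
\end{equation}
In the same way $\E g_j=0$, $\E g_j^2=1$ and $\E\gamma_j^2=\E\cosh^2h_j$.

When a voter $j$ is fixed we use the following notation. We write $x=(y,b)$, where $b=x_j$ and $y$ collects the other votes, and we put $h=h_j$. This is a function of $y$ of degree at most $k-1$ with $|h|\le J$. By (\ref{eq:cond}) there is a positive function $\rho$ such that
\begin{equation}\label{eq:rho}
\P(y,b)=\tfrac12\,\rho(y)^2e^{bh(y)} .
\end{equation}
The marginal distribution of $y$ is $\rho^2\cosh h$. If a second voter $i\ne j$ is under consideration, a prime denotes evaluation at $y^i$. Thus $h-h'=2y_iD_ih$. Reversing vote $i$ changes $\log\P(y,b)$ by at most $2J$ for both values of $b$, so
\begin{equation}\label{eq:edge}
2\,|\log\rho-\log\rho'|+|h-h'|\le2J .
\end{equation}

\begin{lemma}\label{lem:g}
Fix $j$.
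\begin{enumerate}
\item If $i\ne j$ and $F$ does not depend on $x_j$, then
\[
\E(g_ig_jF)=-\sum_y\sinh(D_ih)\,\rho\rho'\,F .
\]
\item For every real function $\chi$ of $y$ and all $c_i\in[-1,1]$,
\[
\Big|\sum_{i\ne j}c_i\sum_y\sinh(D_ih)\,\rho\rho'\,\chi\chi'\Big|\le(k-1)\sinh J\ \E(a_j\chi^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\P(x^i)=e^{-2x_ih_i}\P(x)$, and likewise for $j$. Hence by (\ref{eq:rho})
\[
\P(x)\,g_ig_j=x_ix_j\sqrt{\P(x^i)\P(x^j)}=\tfrac12\,y_i\,b\,\rho\rho'\,e^{b(h'-h)/2}.
\]
The sum over $b$ equals $y_i\rho\rho'\sinh\frac{h'-h}2=-\rho\rho'\sinh(D_ih)$.

(2) Let $Y$ be the operator of Lemma \ref{lem:cube} for $f=h$. Since
\[
\sinh(D_ih)=D_ih\int_{-1/2}^{1/2}e^{r(h-h')}\,dr,
\]
the sum in question equals $\int_{-1/2}^{1/2}\langle\rho\chi e^{rh},Y(\rho\chi e^{-rh})\rangle\,dr$. By Lemma \ref{lem:cube}(1) and the Cauchy--Schwarz inequality in $r$, its modulus is at most
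\[
(k-1)J\int_{-1/2}^{1/2}\|\rho\chi e^{rh}\|^2\,dr=(k-1)J\sum_y\rho^2\chi^2\,\frac{\sinh h}{h}.
\]
Finally $\sinh h/h\le\sinh J/J$ and $\sum_y\rho^2\chi^2=\E(a_j\chi^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cov}]
Put $\bar a_j=\E a_j$, so that $1/\cosh J\le\bar a_j\le1$. Lemma \ref{lem:g}, with $F=\chi=1$ and a suitable choice of signs, gives
\[
\sum_{i\ne j}|\E(g_ig_j)|\le(k-1)\,\bar a_j\sinh J .
\]
Using $2|\beta_i\beta_j|\le\beta_i^2+\beta_j^2$ we conclude that for all real $\beta_j$
\begin{equation}\label{eq:fisher}
\E\Big(\sum_j\beta_jg_j\Big)^2\le\sum_j\big(1+(k-1)\bar a_j\sinh J\big)\beta_j^2\le\frac1{\sigma^2}\sum_j\bar a_j^2\beta_j^2 .
\end{equation}
Choose $\beta_j=c_j/\bar a_j$. By (\ref{eq:ibp}) the covariance of $\sum c_jX_j$ and $\sum\beta_jg_j$ is $\sum c_j^2$. The Cauchy--Schwarz inequality yields
\[
\Big(\sum_jc_j^2\Big)^2\le\Var\Big(\sum_jc_jX_j\Big)\cdot\frac1{\sigma^2}\sum_jc_j^2 .\qedhere
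\]
\end{proof}

For Theorem \ref{th:power} and for (\ref{eq:w1}) we need a similar bound on the $\gamma_j$.

\begin{lemma}\label{lem:gamma}
The sum $\Gamma=\sum_j\gamma_j$ satisfies $\E\,\Gamma^2\le4N/\sigma^2$.
\end{lemma}

\begin{proof}
Fix $j$ and let $i\ne j$. Then $D_i\gamma_j=\frac14y_ib\,(e^{-2bh}-e^{-2bh'})$. By (\ref{eq:ibp}) and (\ref{eq:rho}),
\begin{align*}
\E(\gamma_i\gamma_j)&=-\frac14\sum_yy_i\,\rho^2\big(\sinh h+\sinh(h-2h')\big)\\
&=-\frac12\sum_y\rho^2\cosh h'\,\sinh(2D_ih)\\
&=-\frac12\int_{-1}^1\sum_yD_ih\;\rho^2\cosh h'\;e^{r(h-h')}\,dr .
\end{align*}
We introduce the unit vector $\phi=\rho\sqrt{\cosh h}$ and the functions
\[
\Theta_r=\log\rho-\tfrac12\log\cosh h+rh .
\]
Then $\rho^2\cosh h'\,e^{r(h-h')}=\phi\phi'\,e^{\Theta_r-\Theta_r'}$. With $Y$ as in Lemma \ref{lem:cube} for $f=h$ and $c_i=1$ we get
\begin{equation}\label{eq:conj}
\sum_{i\ne j}\E(\gamma_i\gamma_j)=-\frac12\int_{-1}^1\langle\phi,e^{\Theta_r}Ye^{-\Theta_r}\phi\rangle\,dr .
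\end{equation}

To estimate the increments of $\Theta_r$, put $u=|h-h'|$. Because $|h|,|h'|\le J$,
\[
|\log\cosh h-\log\cosh h'|\le\big||h|-|h'|\big|\le\min\{u,2J-u\}.
\]
Together with (\ref{eq:edge}) this gives
\[
|\Theta_r-\Theta_r'|\le J-\frac u2+\frac12\min\{u,2J-u\}+|r|u .
\]
The right side equals $J+|r|u$ for $u\le J$, and $2J-(1-|r|)u$ for $u\ge J$. In both cases it is at most $(1+|r|)J$. By Lemma \ref{lem:cube}(2) the modulus of (\ref{eq:conj}) is at most
\[
(k-1)J\int_0^1e^{(1+r)J}dr=(k-1)(e^{2J}-e^J)\le4(k-1)\sinh J\cosh J .
\]
We add $\E\gamma_j^2\le\cosh^2J$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
(1) For a voting rule $F$, the function $D_jF$ is the indicator of the event that $j$ is decisive. By (\ref{eq:ibp}) and Lemma \ref{lem:gamma},
\[
\sum_jB_j=\E(\Gamma F)\le2\sqrt N/\sigma .
\]

(2) Consider two voting rules. The first accepts $x$ if $x\ge z$ for some $z\in\mathcal C$. The second accepts $x$ if $x\ge z$ for some $z\in\mathcal C$ with $z\ne x$. At a point of $\mathcal C$ every yes-voter is decisive for the first rule, and every no-voter is decisive for the second. So (1) gives $N\,\P(\mathcal C)\le4\sqrt N/\sigma$.

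If all $c_j$ are positive, then $\{x:\sum c_jx_j=r\}$ is an antichain. The general case follows because $\M(N,k,J)$ is invariant under changing the sign of any coordinate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weight}(1)]
Let $m=3w+2$ and $F=\max\{-m,\min\{S,m\}\}$. Then $D_jF\ge0$ everywhere. Moreover $D_jF=1$ on the event $|S|\le3w$, which has probability at least $\frac23$. Therefore
\begin{equation}\label{eq:clip}
\tfrac23N\le\sum_j\E(D_jF)=\E(\Gamma F).
\end{equation}
Since $\E F^2\le mw$, Lemma \ref{lem:gamma} gives $\frac49N^2\le4Nmw/\sigma^2$. Thus $3w(w+1)\ge mw\ge\sigma^2N/9$.
\end{proof}

It remains to prove (\ref{eq:w2}). In the rest of this section the constants in $O(\cdot)$ depend only on $k$ and $J$. We write
\[
G=\sum_jg_j,\quad A=\sum_ja_j,\quad \partial F=\sum_ja_jD_jF,\quad \delta(F)=\max_{j,x}|D_jF(x)| .
\]
By (\ref{eq:ibp}) and (\ref{eq:fisher}),
\begin{equation}\label{eq:G}
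\E(GF)=\E(\partial F),\qquad \E|G|=O(\sqrt N).
\end{equation}
For $i\ne j$ we have $D_ih_j=D_jh_i$, $|D_ig_j|\le e^J|D_ih_j|$ and $|D_ia_j|\le|D_ih_j|$. Also $D_jg_j=\cosh h_j$ and $D_ja_j=0$. Hence Lemma \ref{lem:cube}(3) shows that
\begin{equation}\label{eq:slow}
\sum_i|D_ih_j|=O(1),\qquad\delta(G)=O(1),\qquad\delta(A)=O(1).
\end{equation}
We will also use the product rule
\begin{equation}\label{eq:prod}
D_j(F_1F_2)=F_1D_jF_2+F_2D_jF_1-2x_j\,D_jF_1\,D_jF_2 .
\end{equation}

The next lemma is a version of (\ref{eq:fisher}) with a slowly varying density.

\begin{lemma}\label{lem:local}
For every function $F\ge0$,
\[
\E(G^2F)\le\E(G\,\partial F)+\frac{\E(A^2F)}{\sigma^2N}+O\big(N\delta(F)\big).
\]
\end{lemma}

\begin{proof}
Put $\delta=\delta(F)$. By (\ref{eq:G}), (\ref{eq:slow}) and (\ref{eq:prod}),
\[
\E(G^2F)=\E\big(\partial(GF)\big)=\E(G\,\partial F)+\sum_{i,j}\E(F\,a_iD_ig_j)+O(N\delta).
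\]
The terms with $i=j$ add up to $N\,\E F$.

Now fix $j$ and let $\chi(y)=\sqrt{F(y,1)}$. For $i\ne j$ let $F_{ij}$ be the function obtained from $F$ by setting $x_i=x_j=1$. The product $\chi\chi'$ lies between $F(y,1)$ and $F(y^i,1)$. So each of $F$, $\chi^2$ and $\chi\chi'$ differs from $F_{ij}$ by at most $4\delta$. Using (\ref{eq:ibp}) and then Lemma \ref{lem:g}(1), we find
\begin{align*}
\E(F\,a_iD_ig_j)&=\E(g_ig_jF_{ij})+O\big(\delta\,\E|D_ih|\big)\\
&=-\sum_y\sinh(D_ih)\,\rho\rho'\,\chi\chi'+O\big(\delta\,\E|D_ih|\big).
\end{align*}
In the last step we used $\rho\rho'\le e^J\rho^2\cosh h$, which follows from (\ref{eq:edge}). By Lemma \ref{lem:g}(2) and (\ref{eq:slow}), the sum over $i\ne j$ is at most $(k-1)\sinh J\;\E(a_jF)+O(\delta)$. Summation over $j$ gives
\[
\sum_{i,j}\E(F\,a_iD_ig_j)\le\E\Big(\big(N+(k-1)A\sinh J\big)F\Big)+O(N\delta).
\]
Finally, $A\ge N/\cosh J$ implies $N+(k-1)A\sinh J\le A^2/(\sigma^2N)$.
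\end{proof}

We also need a test function. From here on primes denote derivatives, and $\kappa=\sqrt{2/\pi}$. We call a function on $\R$ \emph{tame} if it is bounded and has a bounded, Lipschitz continuous derivative.

\begin{lemma}\label{lem:stein}
There is a function $f\ge0$ on $\R$ such that $f$, $f'$ and $q\mapsto qf(q)$ are tame and
\begin{equation}\label{eq:ode}
f''(q)-2qf'(q)+(q^2-1)f(q)=|q|-\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(r)=(|r|-\kappa)e^{-r^2/2}$, and define
\[
\Phi(q)=\int_q^\infty(r-q)\,\psi(r)\,dr,\qquad f(q)=e^{q^2/2}\,\Phi(q).
\]
Then $f\in C^2(\R)$, and $\Phi''=\psi$ is equivalent to (\ref{eq:ode}). Since $\int_0^\infty\psi=0$, we have $\Phi'(q)=\int_0^q\psi$. In particular $\Phi$ is even. On $[0,\infty)$ the function $\psi$ is first negative and then positive, so $\Phi'\le0$ there. As $\Phi$ vanishes at infinity, $\Phi\ge0$.

For $q\ge0$ the substitution $r=q+v$ gives
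\[
f(q)=\int_0^\infty v\,(q+v-\kappa)\,e^{-qv-v^2/2}\,dv .
\]
Differentiating under the integral, we see that $(1+q)^{n+1}f^{(n)}(q)$ is bounded on $(0,\infty)$ for $n=0,1,2,3$. Since $f$ is even and $C^2$, the three functions are tame.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weight}(2)]
Put $q=S/(\sigma\sqrt N)$ and $\lambda=\sigma\sqrt N/A$. From $N/\cosh J\le A\le N$ and (\ref{eq:slow}) we get, for $m=1,2$,
\[
\lambda^m=O(N^{-m/2}),\qquad\delta(\lambda^m)=O(N^{-m/2-1}).
\]
Let $u$ be one of the three tame functions of Lemma \ref{lem:stein}. By Taylor's formula and (\ref{eq:prod}), uniformly on the cube,
\begin{equation}\label{eq:chain1}
D_j\big(\lambda^mu(q)\big)=\frac{\lambda^mu'(q)}{\sigma\sqrt N}+O(N^{-m/2-1}).
\end{equation}
We multiply by $a_j$ and sum over $j$:
\begin{equation}\label{eq:chain2}
\partial\big(\lambda^mu(q)\big)=\lambda^{m-1}u'(q)+O(N^{-m/2}).
\end{equation}
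The case $m=1$ and (\ref{eq:G}) yield
\begin{equation}\label{eq:score}
\E\big(\lambda G\,u(q)\big)=\E\,u'(q)+O(N^{-1/2}).
\end{equation}

We apply Lemma \ref{lem:local} to $F=\lambda^2f(q)$. By (\ref{eq:chain1}), $\delta(F)=O(N^{-3/2})$. By (\ref{eq:chain2}) with $m=2$, by (\ref{eq:G}), and by (\ref{eq:score}) with $u=f'$,
\[
\E(G\,\partial F)=\E\big(\lambda Gf'(q)\big)+O(N^{-1/2})=\E f''(q)+O(N^{-1/2}).
\]
Since $A^2F/(\sigma^2N)=f(q)$, the lemma gives
\[
\E\big(\lambda^2G^2f(q)\big)\le\E\big(f''(q)+f(q)\big)+O(N^{-1/2}).
\]
Now we expand a square and use (\ref{eq:score}) with $u(q)=qf(q)$:
\begin{align*}
0&\le\E\big((\lambda G-q)^2f(q)\big)\\
&\le\E\Big(f''(q)+f(q)-2\big(f(q)+qf'(q)\big)+q^2f(q)\Big)+O(N^{-1/2})\\
&=\E|q|-\kappa+O(N^{-1/2}).
\end{align*}
The last line is (\ref{eq:ode}). Multiplication by $\sigma\sqrt N$ proves (\ref{eq:w2}).
\end{proof}

\section{Appendix 3: Proofs for Sections \ref{sec:comm} to \ref{sec:min}}\label{app:ex}

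In this section $c$ and $C$ denote positive absolute constants which may change from line to line. If the energy of $M$ voters is a function $\e(s)$ of their sum $S=s$, then for $0\le s\le M-2$ with $s\equiv M \pmod 2$
\begin{equation}\label{eq:ratio}
\frac{\P(S=s+2)}{\P(S=s)}=\frac{M-s}{M+s+2}\;e^{-(\e(s+2)-\e(s))}.
\end{equation}
We combine this with a standard comparison principle. If $\mu$ and $\mu^*>0$ are distributions on $\{0,1,2,\dots\}$ and $\mu/\mu^*$ is nonincreasing, then every nondecreasing function has at most the same mean under $\mu$ as under $\mu^*$.

\begin{proof}[Proof of Theorem \ref{th:comm}]
For one committee the ratio (\ref{eq:ratio}) is at most $e^{-2J}$. We compare $|S_l|$ with the absolute value of a variable on $2\mathbb Z$ whose distribution is proportional to $e^{-J|s|}$. This gives
\[
\E S_l^2\le\frac{8e^{-2J}}{(1-e^{-2J})^2}=\frac2{\sinh^2J}.
\]
For a committee of two, $J|x_1+x_2|=J+Jx_1x_2$, so $\E S_l^2=2-2\tanh J$. Both claims follow because the $S_l$ are independent and centered.
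\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mf}]
For odd $n$ the function $p_n(u)=\sin(n\arcsin u)$ is an odd polynomial of degree $n$, bounded by $1$ on $[-1,1]$, with $p_n'(0)=n$.

(1) We follow the argument used for weak coupling in \cite{Kirsch}. Let $n=k-1$. For $0\le\theta\le\pi/2$, integration by parts gives
\[
\int_0^{\sin\theta}p_n(u)\,du=\frac{1-\cos n\theta}{n}\cos\theta+\int_0^\theta\frac{1-\cos nv}{n}\,\sin v\,dv\ \ge\ 0 .
\]
Hence $0\le e^{-\e}\le1$. As a function of $\zeta=S/\sqrt N$, the energy converges locally uniformly to $nJ\zeta^2/2$. Let $\E_0$ refer to independent unbiased votes. Under $\E_0$ the variable $\zeta$ is asymptotically standard normal, and it is uniformly integrable because $\E_0\zeta^2=1$. Therefore
\[
\frac w{\sqrt N}=\frac{\E_0(|\zeta|e^{-\e})}{\E_0(e^{-\e})}\ \longrightarrow\
\frac{\int|\zeta|\,e^{-(1+nJ)\zeta^2/2}\,d\zeta}{\int e^{-(1+nJ)\zeta^2/2}\,d\zeta}=\sqrt{\frac{2}{\pi(1+nJ)}} .
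\]

(2) Let $n$ be the largest odd integer with $2n\le k$. Then $n\ge k/4$. The function $K(u)=(p_n(u)/u)^2$ is an even polynomial of degree $2n-2$. On $[0,1]$ it satisfies $0\le K\le\min\{n^2,u^{-2}\}$, so $\int_0^1K\le2n$. For $0\le u\le1/n$ we have $n\arcsin u\le\pi/2$, and therefore $K(u)\ge(2n/\pi)^2$. It follows that
\[
p(u)=\frac1{2n}\int_0^uK(v)\,dv
\]
is admissible and nondecreasing, with $p(u)\ge c\min\{ku,1\}$ on $[0,1]$.

Put $\ell=\sigma\sqrt N+\min\{\sqrt N,1/J\}$, and note that $\ell\ge1$. For $s\ge\ell$ the ratio (\ref{eq:ratio}) is at most
\[
\exp\Big(-\frac sN-2Jp\Big(\frac sN\Big)\Big)\le e^{-\eta},\qquad\text{where }\ \eta=\frac\ell N+cJ\min\Big\{\frac{k\ell}N,1\Big\}.
\]
We claim that $\eta\ge c/\ell$. If $k\ell\le N$, then (\ref{eq:sigmabounds}) and $J\le1$ give
\[
\eta\ge\frac{c\,(1+kJ)\,\ell}N\ge\frac{c\,\ell}{\sigma^2N}\ge\frac c\ell .
\]
If $k\ell>N$, then $\eta=\ell/N+cJ\ge c/\ell$, because $\ell\ge\sqrt N$ or $\ell\ge1/J$.

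So beyond $\ell$ the distribution of $|S|$ decreases at least by the factor $e^{-c/\ell}$ at each step. Comparison with a geometric distribution gives $w\le\ell+2+C\ell\le C\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:const}]
By (\ref{eq:w2}) all limit points are at least $1$. By (\ref{eq:cheb}) and the second estimate in (\ref{eq:sigmabounds}) they are at most $\cosh J$.

Next form $\lfloor N/k\rfloor$ committees of size $k$, and let the remaining voters be independent and unbiased. If $v$ is the variance of the sum in one committee, the central limit theorem gives $w\sim\sqrt{2/\pi}\,\sqrt{vN/k}$. By Theorem \ref{th:comm} and the first estimate in (\ref{eq:sigmabounds}),
\[
\frac{v}{k\sigma^2}\le2\coth^2J .
\]
For $k=2$ we have exactly $v/k=1-\tanh J=\sigma^2$. Finally, if $\cosh J>\sqrt3$, then $\sqrt2\coth J<\sqrt3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}]
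For every measure in $\M(N,k,J)$, inequality (\ref{eq:w1}) implies
\begin{equation}\label{eq:minlow}
w\ge c\,\min\{\sigma\sqrt N,\sigma^2N\}.
\end{equation}

Let $J\ge1$. We divide the voters into $\lceil N/k\rceil\le2N/k$ committees of even sizes at most $k$. By Theorem \ref{th:comm} and (\ref{eq:sigmabounds}),
\[
\E S^2\le4\coth^2J\cdot\sigma^2N\le C\sigma^2N .
\]
Since $S$ is an integer, $w\le\min\{(\E S^2)^{1/2},\E S^2\}$. This matches (\ref{eq:minlow}).

Let $J\le1$. The upper bound is Theorem \ref{th:mf}(2). For the lower bound, $k\le N$ and (\ref{eq:sigmabounds}) give $\sigma^2N\ge c$. So (\ref{eq:minlow}) shows that $w\ge c\,\sigma\sqrt N$, and in particular $w\ge c$. Moreover $|\gamma_j-x_j|\le\frac12(e^{2J}-1)\le4J$, so that $\E|\Gamma|\le w+4JN$. Now (\ref{eq:clip}) yields
\[
\tfrac23N\le(3w+2)(w+4JN)\le C\,(w^2+wJN).
\]
Hence also $w\ge c\min\{\sqrt N,1/J\}$.

The last assertion of the theorem follows because $N/k\ge1$ and, by (\ref{eq:sigma}), $k\sigma^2$ lies between two positive constants which depend only on $J$.
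\end{proof}

\end{document}
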